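\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\title{How Large Can a Private Synthetic Graph Be?\\ Lower Bounds for the Shortest-Path Fused Gromov-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many uses of a synthetic network depend on its path lengths. Wirth, Aminian and Reinert release a random connection graph on $n$ sensitive records in $[0,1]^d$ under $\epsilon$-differential privacy, with a fused Gromov-Wasserstein error that does not depend on the expected number $a$ of vertices. Their analysis compares edges. We show that no such guarantee exists when the distance compares shortest-path lengths capped at $C\ge3$, and we determine what replaces it. Up to logarithmic factors, the optimal worst-case error for Lipschitz connection functions is
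\[
(\epsilon n)^{-1/d}+\min\Big\{1,\frac{a^{d}}{\epsilon n}\Big\}\quad\text{if }C=3,\qquad
(\epsilon n)^{-1/d}+\min\Big\{1,\frac{a^{d+1}}{\epsilon n}\Big\}\quad\text{if }C\ge4.
\]
The lower bound holds for one fixed connection function and every private generator, also under approximate privacy. Thus, once paths of length three matter, the largest graph that can always be released has about $(\epsilon n)^{1/(d+1)}$ vertices. Generators that privatize the data without reference to the connection function already fail at $(\epsilon n)^{1/(2d)}$ vertices.
\end{abstract}
\tableofcontents

\section{Introduction}

A synthetic network is useful to the extent that it can stand in for a real one. In studies of contagion, routing or flows of funds, it has to reproduce how many steps separate two vertices. Accordingly, the matrix of shortest-path lengths is a standard input to the fused Gromov-Wasserstein (FGW) distance between attributed graphs \cite{vayer19,vayer20}.

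When the network represents sensitive records, its generator should also be differentially private. Wirth, Aminian and Reinert \cite{war} propose a setting in which both requirements can be analysed. The ``true'' graph has about $a$ vertices, drawn from $n$ records in $[0,1]^d$ and joined according to a Lipschitz connection function $\kappa$. Their generator, PSGG, replaces the records by a private measure, following \cite{hvz}, and then applies the same connection function. For graphs of equal expected size they obtain an FGW error of order $(\epsilon n)^{-1/(d+1)}$, whatever the value of $a$.

The only hypothesis stated in \cite{war} on the structural part of the FGW distance is that the cost of a pair of vertices is at most a constant $C$. Shortest-path lengths capped at $C$ satisfy it. The proofs, however, also use that a pair costs nothing when its own edge indicator is unchanged. For capped path lengths this is true only if $C=2$. It is therefore natural to ask whether a better analysis, or a better generator, would extend the guarantee to larger $C$.

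We answer this question in three parts. First, no generator can extend it. We construct a Lipschitz connection function for which every private generator has error at least of order $\min\{1,a^d/(\epsilon n)\}$ when $C=3$, and $\min\{1,a^{d+1}/(\epsilon n)\}$ when $C\ge4$, up to logarithms. In our example a few edges at a single vertex write that vertex's record into a constant fraction of all distances. The record can be read from any good approximation of the graph, even one without attributes.

Second, these bounds cannot be raised by more than logarithmic factors. We give a generator that attains them for every Lipschitz connection function.

Third, for $C\ge4$ and $d\ge2$ the design of PSGG cannot reach the optimum. Any generator that privatizes the data without using $\kappa$, and then applies $\kappa$, has worst-case error at least of order $\min\{1,a^2(\epsilon n)^{-1/d}\}$. This covers every choice of partition, noise distribution and projection.

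Section~\ref{sec:prem} fixes the notions of privacy and distance. Section~\ref{sec:gen} describes the graph model and our generator. Section~\ref{sec:main} states the bounds, with proof sketches, and Section~\ref{sec:con} concludes. The Appendix discusses further literature and contains the full proofs. Numbered items of \cite{war} and \cite{hvz} refer to the arXiv versions.

\section{Preliminaries}\label{sec:prem}

Throughout, $\Omega=[0,1]^d$ carries the maximum norm $\|\cdot\|$, and $W_1$ is the associated Wasserstein distance. We assume $0<\epsilon\le1$, $a\ge1$ and
\[
N:=\epsilon n\ge3 .
\]
We put $\lambda=1$ if $d\ge2$ and $\lambda=\log^2N$ if $d=1$.

\subsection{Differential privacy}

A randomized algorithm $\MM$ on $\Omega^n$ is \emph{$(\epsilon,\delta)$-differentially private} if
\[
\Prob(\MM(\X)\in S)\le e^\epsilon\,\Prob(\MM(\X')\in S)+\delta
\]
for all measurable $S$ and all data sets $\X,\X'$ that differ in one record. For $\delta=0$ it is \emph{$\epsilon$-differentially private}. We use the standard rules of composition and post-processing \cite{dr}. We also use group privacy: for data sets that differ in $r$ records, the inequality holds with $(r\epsilon,\,re^{r\epsilon}\delta)$ in place of $(\epsilon,\delta)$.

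\subsection{Fused Gromov-Wasserstein distance with shortest paths}

Let $C\ge2$ be an integer. For a finite graph $G$, let $D^C_G(i,i')$ be the minimum of $C$ and the length of a shortest path from $i$ to $i'$. It equals $C$ if there is no path. Let $G$ and $G'$ have vertex attributes $(x_i)$ and $(x'_j)$ in $\Omega$. For $\alpha\in[0,1]$, the FGW distance of \cite{vayer20}, with both exponents equal to one, is
\[
d_{FGW}(G,G')=\min_\pi\ \E\Big[(1-\alpha)\|x_I-x'_J\|+\alpha\,\big|D^C_G(I,I')-D^C_{G'}(J,J')\big|\Big].
\]
Here $\pi$ ranges over couplings of the uniform distributions on the two vertex sets, and $(I,J)$ and $(I',J')$ are independent with law $\pi$. We identify the empty graph with a single vertex at the origin.

We write $\GW_C$ for the case $\alpha=1$. It ignores attributes, satisfies the triangle inequality \cite{memoli}, and is nondecreasing in $C$. Moreover $d_{FGW}\ge\alpha\,\GW_C$.

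As in \cite{war}, two laws on attributed graphs are compared by the Wasserstein distance
\[
d_{\mathcal F}(P,P')=\inf\big\{\E\,d_{FGW}(G,G'):G\sim P,\ G'\sim P'\big\}.
\]
A lower bound on $d_{\mathcal F}$ therefore applies to every way of generating the two graphs jointly.

\subsection{The private measure mechanism}

For $q$ a power of two, partition $\Omega$ into $q^d$ cubes of side $1/q$, called \emph{cells}. Let $\Omega_q$ be the set of their centres. We use the private measure mechanism (PMM) of He, Vershynin and Zhu in the following form.

\begin{proposition}[{\cite[Theorems 4.1 and 4.3]{hvz}}]\label{prop:pmm}
There is an algorithm that maps a multiset of $k\ge0$ points of $\Omega_q$ to a probability measure $\nu$ on $\Omega_q$, and is $\epsilon$-differentially private under insertion or deletion of a point. If $k\ge1$ and $\mu$ is the empirical measure of the input, then $\E W_1(\mu,\nu)$ is at most $c_d\,q^{d-1}/(\epsilon k)$ for $d\ge2$, and at most $c_1\log^2(2q)/(\epsilon k)$ for $d=1$.
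\end{proposition}

This is their result for the finite space $\Omega_q$, halved along the coordinates in turn until single points remain. The resolution term in their bound is then zero.

\section{Private synthetic graph generation}\label{sec:gen}

\subsection{Graph model}

We use the model of \cite[Section 3.1]{war}. A \emph{connection function} is a symmetric map $\kappa:\Omega^2\to[0,1]$. We call it $L$-Lipschitz if it is so in each argument, and we always take $L\ge1$.

For a probability measure $\mu$ on $\Omega$, let $P^{a,\kappa}_\mu$ be the law of the following graph. It has $M\sim\mathrm{Poi}(a)$ vertices with independent attributes $X_i\sim\mu$. Each pair $ij$ is joined independently with probability $\kappa(X_i,X_j)$. The \emph{true graph} of a data set $\X\in\Omega^n$ has law $P^{a,\kappa}_{\mu_\X}$, where $\mu_\X$ is the empirical measure.

A \emph{generator} is any randomized algorithm $\MM$ that maps $\X$ to a finite attributed graph. It may depend on $\kappa$ and on all parameters, and its output may have any size. Its error is
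\[
\err(\MM,\kappa)=\sup_{\X\in\Omega^n}d_{\mathcal F}\big(\mathrm{Law}(\MM(\X)),\,P^{a,\kappa}_{\mu_\X}\big).
\]
A generator is \emph{two-stage} if it computes an $\epsilon$-differentially private probability measure $\hat\nu$ without using $\kappa$, and then samples from $P^{a,\kappa}_{\hat\nu}$. The synthetic graph model of \cite{war}, with equal expected sizes, has this form.

\subsection{A generator that preserves path lengths}

One wrong edge can change most distances in a graph, so Algorithm~\ref{alg} aims to get every edge right. With cells of side about $1/M$, the cells of the vertices decide all but $O(M)$ pairs. The remaining pairs are decided from actual records. To protect those records, a vertex is occasionally left \emph{blank}, and its undecided pairs are settled by coins.

For $y\in\Omega_q$, let $n_y$ be the number of records in the cell of $y$, and let $\mu_y$ be their empirical measure. If $n_y=0$, let $\mu_y$ be the point mass at $y$.

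\begin{algorithm}[!ht]
\caption{Path-preserving private graph generation}\label{alg}
\textbf{Input:} data $\X$, parameters $\epsilon$, $N$ and $a$, an $L$-Lipschitz connection function $\kappa$.
\begin{description}
\item[Choose the grids] Draw $M\sim\mathrm{Poi}(a)$, and return the empty graph if $M=0$. Let $q$ and $q'$ be the smallest powers of two with $q\ge4LM$ and $q'\ge\max\{q,N^{1/d}\}$.
\item[Sample cells] Round the records to $\Omega_q$ and apply PMM with parameter $\epsilon/6$ to obtain $\nu$. Draw $Y_1,\dots,Y_M$ independently from $\nu$. Put $M_i=\#\{j:Y_j=Y_i\}$.
\item[Find undecided pairs] Draw an independent uniform $U_{ij}\in[0,1]$ for each pair. For $z\in\Omega^M$ write $e_{ij}(z)=\one\{U_{ij}\le\kappa(z_i,z_j)\}$. Let $\Gamma$ be the graph of pairs with $|U_{ij}-\kappa(Y_i,Y_j)|\le L/q$, and let $g_i$ be the degree of $i$ in $\Gamma$.
\item[Sample records] Independently for each $i$, draw $X_i^\circ\sim\mu_{Y_i}$. Independently, declare $i$ blank with probability $b_i/(n_{Y_i}+b_i)$, where $b_i=6\cdot2^{g_i}M_i/\epsilon$.
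\item[Create edges] For $ij\notin\Gamma$ put $\Sigma_{ij}=e_{ij}(Y)$. For $ij\in\Gamma$, let $\Sigma_{ij}$ be an independent fair bit if $i$ or $j$ is blank, and put $\Sigma_{ij}=e_{ij}(X^\circ)$ otherwise.
\item[Create attributes] In each cell $y$, round the records to $\Omega_{q'}$ and apply PMM, rescaled to the cell, with parameter $\epsilon/6$. Call the result $\hat\mu_y$. Independently for each component $A$ of $\Gamma$, draw $(Z_i)_{i\in A}$ from $\bigotimes_{i\in A}\hat\mu_{Y_i}$, conditioned on $e_{ij}(Z)=\Sigma_{ij}$ for all edges $ij$ of $\Gamma$ in $A$. If this event has probability zero, put $Z_i=Y_i$ on $A$.
\end{description}
\textbf{Output:} the graph on $[M]$ with edge indicators $\Sigma_{ij}$ and attributes $Z_i$.
\end{algorithm}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $\epsilon$-differentially private.
\end{theorem}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:priv}.}
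Whatever a record does to the $g_i$ undecided pairs at $i$, a blank does the same with probability $2^{-g_i}$. The weight $b_i$ is large enough to hide one extra record from all $M_i$ vertices of the cell. The other accesses to the data go through PMM. See Appendix~\ref{app:priv}.

\section{Limits on utility}\label{sec:main}

For $C\ge3$ define
\[
\beta=d\quad\text{if }C=3,\qquad\beta=d+1\quad\text{if }C\ge4 .
\]
The results of this section are proved in Appendix~\ref{app:main}.

\subsection{A lower bound for all generators}

Our main result is the following.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are constants $c,N_0>0$ and a $2$-Lipschitz connection function $\kappa_*$, all depending only on $d$, with the following property. Let $C\ge3$, $N\ge N_0$, $a\ge\log^2N$ and $\delta\le\min\{\epsilon,a/n\}/400$. Then every $(\epsilon,\delta)$-differentially private generator satisfies
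\[
\err(\MM,\kappa_*)\ \ge\ c\left[(1-\alpha)N^{-1/d}+\alpha\min\Big\{1,\frac{a^\beta}{N\log^{13d}a}\Big\}\right].
\]
\end{theorem}

The first term is the familiar rate for private measures \cite{bsv,hvz}. The second term is the contribution of the theorem.

\medskip\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:lower}.}
The true graph has four layers:
\[
\text{hubs}\ \longleftrightarrow\ \text{senders}\ \longleftrightarrow\ \text{relays}\ \longleftrightarrow\ \text{receivers}.
\]
Hubs and receivers each make up about half of the vertices. The receivers form $K\asymp\log a$ groups. The senders are rare, and their locations are the sensitive information.

A sender at location $s$ reaches, in two steps, exactly the groups in a codeword $S_s\subset[K]$. This needs connection probabilities only slightly above $1/a$. A Lipschitz function therefore has room for nearly $a^d$ locations with unrelated codewords. The relays also link the groups in a robustly asymmetric pattern, so a cheap FGW coupling cannot hide a codeword by permuting the groups.

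Put $1/\epsilon$ records at each of a random half of the locations. A private generator cannot reliably tell occupied locations from empty ones, so it must often omit a sender or show a wrong codeword. The expected number of senders is nearly $a^{d+1}/N$. For $C=3$ each mistake costs order $1/a$. For $C\ge4$ a lone sender passes its codeword on to all hubs, and a mistake costs a constant.

\begin{remark}
For $a\le N$ the condition on $\delta$ is sharp up to the constant. A given record is sampled with probability at most $a/n$. Releasing the true graph itself is therefore $(0,a/n)$-differentially private.
\end{remark}

\subsection{Accuracy of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:upper}
Let $C\ge3$ and let $\kappa$ be $L$-Lipschitz. For a constant $c'=c'(d,L,C)$, Algorithm~\ref{alg} satisfies
\[
\err(\MM,\kappa)\le c'\lambda\left[(1-\alpha)N^{-1/d}+\frac{a^\beta}{N}\right].
\]
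\end{theorem}

Since $d_{FGW}\le C$, this matches Theorem~\ref{thm:lower} up to logarithmic factors for each fixed $\alpha\in(0,1]$.

\medskip\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:upper}.}
We couple the two graphs so that the expected number of wrong edges is $O(\lambda a^{d+1}/N)$. A wrong edge costs $O(1/a)$ if $C=3$, and $O(1)$ in general. The components of $\Gamma$ have bounded expected size, so the conditioning in the last step moves the attributes very little.

\begin{remark}
For $C\ge4$ the proof uses only the probability that the two edge sets differ. The bound thus holds for every bounded structure matrix that is determined by the edges, such as capped resistance or diffusion distances. By Theorem~\ref{thm:lower}, paths of length three are, up to logarithms, as hard to preserve as any of these.
\end{remark}

\subsection{A lower bound for two-stage generators}

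\begin{theorem}\label{thm:two}
Let $0<\alpha<1$, $C\ge4$, $N\ge N_0(d)$ and $a\ge\log^2N$. For every two-stage generator there is a $5$-Lipschitz connection function $\kappa$ with
\[
\err(\MM,\kappa)\ge c(d,\alpha)\min\{1,a^2N^{-1/d}\}.
\]
Conversely, for every $L$-Lipschitz $\kappa$, the two-stage generator based on PMM has error at most $c'\lambda a^2N^{-1/d}$ if $C\ge4$, and at most $c'\lambda aN^{-1/d}$ if $C=3$. Here $c'=c'(d,L,C)$.
\end{theorem}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:two}.}
The true graph consists of two disjoint cliques. A private measure has to displace the records by about $N^{-1/d}$. Each of about $a^2$ pairs then has a chance of that order to form a bridge.

\subsection{Choice of the graph size}

In practice $n$ and $\epsilon$ are given and $a$ has to be chosen. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the admissible range directly.

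\begin{corollary}\label{cor}
Fix $\alpha\in(0,1]$ and $C\ge3$, and let $N\to\infty$. If $a=o((N/\lambda)^{1/\beta})$, then the error of Algorithm~\ref{alg} tends to zero for every Lipschitz $\kappa$. If $a\ge N^{1/\beta}\log^{13}N$, then for $\kappa_*$ the error of every $\epsilon$-differentially private generator stays above a positive constant.
\end{corollary}

The parameter choice in \cite[Section 4.3]{war} amounts to $a\asymp N^{2/(d+1)}$. For $C\ge4$ this is the square of the critical size. For $C=3$ it exceeds the critical size whenever $d\ge2$. In these cases no private generator has vanishing error. So Theorems 4.1 and 4.4 of \cite{war} require the edgewise structure cost used in their proofs; boundedness of the cost is not enough. Table~\ref{tab} collects the critical sizes.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Cap on path lengths & Two-stage generators & All generators\\
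\midrule
$C=2$ (edges, as in \cite{war}) & no limit & no limit\\
$C=3$ & $N^{1/d}$ & $N^{1/d}$\\
$C\ge4$ & $N^{1/(2d)}$ & $N^{1/(d+1)}$\\
\bottomrule
\end{tabular}
\caption{Largest expected size, up to logarithmic factors, at which the worst-case error can tend to zero. Here $N=\epsilon n$ and $0<\alpha<1$.}\label{tab}
\end{table}

\section{Conclusion and Future Works}\label{sec:con}

We determined, up to logarithmic factors, the worst-case accuracy of private random connection graphs in the FGW distance with capped path lengths. Unlike in the edgewise comparison, privacy limits the size of the graph.

Three questions remain. We have not optimized the logarithm in Theorem~\ref{thm:lower}, and we do not know whether it can be removed. We make no claim on the running time of the conditional sampling in the last step of Algorithm~\ref{alg}. Finally, $\kappa_*$ is designed to be difficult, and particular models, such as Chung-Lu or soft geometric graphs, may allow larger synthetic networks.

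\appendix
\section{More Related Works}

\textbf{Private measures.} The rate $N^{-1/d}$ in $W_1$ is due to \cite{bsv,hvz}. Recent work refines it for smooth queries \cite{dhz} and for data of low intrinsic dimension \cite{he26,zare}. These bounds concern attributes and do not grow with the size of a graph.

\textbf{Private graphs and distances.} The literature on private shortest paths \cite{sealfon,apsp} treats a public graph with private edge weights. Private graphon estimation \cite{bcs} and the release of latent space networks \cite{grand} start from an observed graph. We know of no earlier bound for path lengths in the model of \cite{war}.

\textbf{Borrowed ideas.} Our task is a case of private sampling, introduced in \cite{rsss}. There, drawing one private sample from a distribution on $m$ symbols, with total variation error $\tau$, is shown to require order $m/(\epsilon\tau)$ records. Lemma~\ref{lem:test} expresses the same obstruction, by an argument of private Assouad type \cite{asz}. Lemma~\ref{lem:comb}(b) is a fractional form of the robust asymmetry of random graphs \cite{er,gw}. The blanks in Algorithm~\ref{alg} adapt the pseudo-counts of \cite{map} and the privacy blanket of \cite{blanket}. Our coupling of vertices and edges extends the one in \cite{war}.

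\section{Proofs and details of Section~\ref{sec:gen}}\label{app:priv}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Replacing a record is a deletion followed by an insertion. It therefore suffices to prove $\epsilon/2$-privacy under insertion or deletion, with $N$ held fixed as a parameter. Condition on $M$, which is independent of the data.

The measure $\nu$ is $\epsilon/6$-private. So is the family $(\hat\mu_y)_y$, because an insertion affects one cell. The output is obtained from $\nu,Y,U,\Sigma$ and $(\hat\mu_y)_y$ without further access to the data. By composition, it remains to show that $\Sigma$ is $\epsilon/6$-private for fixed $Y$ and $U$.

Each vertex $i$ independently takes a \emph{state}. This is a record of its cell, each with weight $1$, or the blank state $\bot$, with weight $b_i$. Insert a record $x$ into the cell of $y$. We update the state distributions of the vertices with $Y_i=y$ one at a time.

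Consider the update of vertex $i$, and fix a value of $\Sigma$. Let $p_z$ be the probability of this value when $i$ has state $z$, averaged over the current states of the other vertices. Given all states, the probability is a product over pairs. Each of the $g_i$ undecided pairs at $i$ contributes $1/2$ if $i$ is blank, and at most $1$ otherwise. The other factors do not depend on the state of $i$. Hence $p_x\le2^{g_i}p_\bot$.

Let $Q$ be the sum of $p_z$ over the old records in the cell. The update changes the probability from
\[
\frac{Q+b_ip_\bot}{n_y+b_i}\qquad\text{to}\qquad\frac{Q+p_x+b_ip_\bot}{n_y+1+b_i}.
\]
It is thus multiplied by a factor between $(1+1/b_i)^{-1}$ and $1+2^{g_i}/b_i$. Both lie in $[e^{-\epsilon/(6M_i)},e^{\epsilon/(6M_i)}]$. There are $M_i$ updates, which proves the claim.
\end{proof}

\section{Proofs and details of Section~\ref{sec:main}}\label{app:main}

Constants $c$ may change from line to line. In the lower bounds they depend only on $d$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in all parameters other than $d$. We put
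\[
r=\lfloor1/\epsilon\rfloor,\qquad t=\frac{ar}{n},\qquad\text{so that}\qquad \frac1{2N}\le\frac rn\le\frac1N .
\]
A location that carries $r$ records receives $\mathrm{Poi}(t)$ vertices of the true graph.

\subsection{Three lemmas}

\begin{lemma}\label{lem:test}
Let $(\X_T)_{T\subset[m]}$ be data sets such that $\X_T$ and $\X_{T\cup\{s\}}$ always differ in at most $r$ records. Let $F_1,\dots,F_m$ be measurable functions of a graph with values in $[0,B]$, and put $\sigma=B\min\{1,t\}/60$. Let $u_s(T)$ be numbers with $u_s(T)\ge\sigma$ for $s\in T$ and $u_s(T)=0$ for $s\notin T$. If $\MM$ is $(\epsilon,\delta)$-differentially private with $\delta\le\min\{\epsilon,a/n\}/400$, then
\[
\eta:=\max_T\sum_{s=1}^m\big|\E F_s(\MM(\X_T))-u_s(T)\big|\ \ge\ \frac{m\sigma}{15}.
\]
\end{lemma}

\begin{proof}
Write $v_s(T)=\E F_s(\MM(\X_T))$. For $s\notin T$, group privacy gives
\[
v_s(T\cup\{s\})\le e\,v_s(T)+er\delta B\le e\,v_s(T)+\sigma/2 .
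\]
Sum over $s\notin T$ and average over a uniform $T\subset[m]$. This gives
\[
\E\sum_{s\in T}v_s(T)\le e\,\E\sum_{s\notin T}v_s(T)+m\sigma/4 .
\]
The left side is at least $m\sigma/2-\eta$, and the right side is at most $e\eta+m\sigma/4$. Finally, $4(1+e)<15$.
\end{proof}

\begin{lemma}\label{lem:poi}
Suppose that exactly $r$ records lie at a point, and let $\phi$ be the fraction of vertices of the true graph at that point. For $B=\max\{1,t\}/a$,
\[
\E\min\{\phi,B\}\ge\frac{B\min\{1,t\}}{60}=\frac{r}{60n}.
\]
\end{lemma}

\begin{proof}
The numbers $Z\sim\mathrm{Poi}(t)$ and $Z'\sim\mathrm{Poi}(a-t)$ of vertices at and away from the point are independent. Markov's inequality gives $\Prob(Z'\le2a)\ge1/2$. We also have $\Prob(Z\ge aB/2)\ge\min\{1,t\}/6$. For $t\le2$ this follows from $\Prob(Z\ge1)=1-e^{-t}$, and for $t>2$ from the Paley-Zygmund inequality. On both events, $\phi\ge B/(B+4)\ge B/5$, because $B\le1$.
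\end{proof}

Let $w$ be the distribution on $\{0,1,\dots,K\}$ with $w_0=1/2$ and $w_k=1/(2K)$ for $k\ge1$.

\begin{lemma}\label{lem:comb}
For all sufficiently large $K$ the following objects exist.
\begin{enumerate}
\item[(a)] Sets $S_1,\dots,S_{m_K}\subset[K]$, where $m_K=\lfloor e^{K/64}\rfloor\ge2$, with $|S_s\setminus S_{s'}|\ge K/8$ for all $s\ne s'$.
\item[(b)] A symmetric $0$-$1$ matrix $H$ indexed by $\{0,\dots,K\}$, with unit diagonal and $H_{0k}=0$ for $k\ge1$, that has the following property. If $(U,V)$ is any coupling of $w$ with itself and $(U',V')$ is an independent copy, then
\[
\Prob(U\ne V)\le64\,\Prob(H_{UU'}\ne H_{VV'}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose the sets independently and uniformly. By Hoeffding's inequality, an ordered pair fails with probability at most $e^{-K/32}$. There are fewer than $e^{K/32}$ ordered pairs.

(b) Let $H_{kl}$, $1\le k<l\le K$, be independent fair bits. For a map $f:[K]\to\{0,\dots,K\}$, let $j(f)=\#\{k:f(k)\ne k\}$. We first show that, with positive probability,
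\begin{equation}\label{eq:rigid}
\#\{k<l:H_{kl}\ne H_{f(k)f(l)}\}\ge j(f)K/32\qquad\text{for all }f .
\end{equation}

Fix $f$ with $j=j(f)\ge1$. Draw an arrow from the pair $\{k,l\}\subset[K]$ to $\{f(k),f(l)\}$ whenever the two differ. Every moved point lies in at least $K-2$ pairs with an outgoing arrow, so there are at least $jK/4$ arrows. The directed cycles are disjoint and have length at least two. Deleting one arrow from each cycle leaves at least $jK/8$ arrows and no cycle.

Reveal the entries of $H$ in an order in which the head of each remaining arrow precedes its tail. The indicators that head and tail carry different entries are then seen to be independent fair bits. By Hoeffding's inequality, \eqref{eq:rigid} fails for $f$ with probability at most $e^{-jK/64}$. At most $K^{2j}$ maps have $j(f)=j$, and $\sum_{j\ge1}(K^2e^{-K/64})^j<1$ for large $K$. So we can fix $H$ satisfying \eqref{eq:rigid}.

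Given the coupling, draw the values $f(k)$ independently from the law of $V$ given $U=k$. Then
\[
\Prob(H_{UU'}\ne H_{VV'})\ge\frac{2}{(2K)^2}\cdot\frac{K\,\E j(f)}{32}=\frac{\E j(f)}{64K}.
\]
Since $U$ and $V$ have the same law, $\Prob(U=0,V\ne0)=\Prob(U\ne0,V=0)$. Therefore $\Prob(U\ne V)\le2\,\Prob(U\ne0,V\ne U)=\E j(f)/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove the two terms separately. Steps 1 to 5 give the second term, for which we may assume $\alpha>0$. Since $\GW_C$ is nondecreasing in $C$, it suffices to treat $C=3$ and $C=4$. Put $\Delta=\err(\MM,\kappa_*)$ and $\theta=2^{-14}$.

\medskip\noindent\textit{Step 1: The connection function.}
Let $K_0=K_0(d)\ge8$ be large. For each $K\ge K_0$, fix the objects of Lemma~\ref{lem:comb} and put
\[
\rho_K=K^{-5},\qquad h_K=K^{-3}e^{-K/(64d)}\le\rho_K .
\]
We first define $\kappa_*$ on a countable set of \emph{sites}. The \emph{hub} is the origin. Level $K$ has the following further sites:
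\begin{itemize}
\item a \emph{sender} for each $s\in[m_K]$;
\item a \emph{receiver} for each $k\in[K]$;
\item a \emph{relay} $(k,l)$ for each $1\le k\le l\le K$ with $H_{kl}=1$.
\end{itemize}

Take a cube of side $1/(2K^2)$ whose first coordinate lies in $[1/(K+1),1/K]$. Cut it into $\lceil e^{K/(64d)}\rceil^d$ equal subcubes, and put the senders at distinct centres. Take a second cube of the same side whose first coordinate lies in $[1-1/K,1-1/(K+1)]$. Cut it into $K^{2d}$ equal subcubes, and put the receivers and relays, at most $K^2$ in total, at distinct centres.

A sender of level $K$ is then at distance at least $h_K$ from all other sites, of all levels. For a receiver or relay this distance is at least $\rho_K$. Call the hub and the senders \emph{left} sites, and the others \emph{right} sites. Left and right sites are at least $3/4$ apart.

Define $\kappa_*$ symmetrically on pairs of sites to be
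\begin{itemize}
\item $1$ between any two left sites, equal or not;
\item $\rho_K$ between relay $(k,l)$ and receivers $k$ and $l$, within level $K$;
\item $h_K$ between sender $s$ and relay $(k,k)$ for $k\in S_s$, within level $K$;
\item $0$ otherwise.
\end{itemize}
Let $z\ne z'$ and $y$ be sites. If $z$ and $z'$ are on the same side, then $\kappa_*(z,y)$ and $\kappa_*(z',y)$ are either both $1$ or both at most $\|z-z'\|$. If they are on different sides, then $\|z-z'\|\ge3/4$. So $\kappa_*$ is $2$-Lipschitz in each argument. Extend it to $\Omega^2$ by McShane's theorem for the sum metric, symmetrize, and clip to $[0,1]$. The result depends only on $d$.

\medskip\noindent\textit{Step 2: The data sets.}
Put $a_0=\min\{a,N^2\}$. We use the single level
\[
K=\big\lfloor64d\log(a_0/\log^{13}a_0)\big\rfloor .
\]
Since $a_0\ge\log^2N$, we have $K\to\infty$. For large $N$,
\begin{equation}\label{eq:K}
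K\le64d\log a_0,\qquad m_K\ge\frac{a_0^d}{2\log^{13d}a_0},\qquad aK^{-3}\rho_Kh_K\ge c\,\frac a{a_0}\log^2a_0\ge c\log^2a .
\end{equation}
The last inequality holds because $x/\log^2x$ is increasing for $x\ge e^2$. Let
\[
m=\min\Big\{m_K,\Big\lfloor\frac{\theta n}{8r}\Big\rfloor\Big\}\ \text{ if }C=3,\qquad
m=\min\Big\{m_K,\Big\lfloor\frac{\theta n}{8r}\Big\rfloor,\Big\lceil\frac1t\Big\rceil\Big\}\ \text{ if }C=4 .
\]

For $T\subset[m]$, the data set $\X_T$ has $\lfloor n/(2K)\rfloor$ records at each receiver and $\lceil n/K^3\rceil$ records at each relay. For each $s\in[m]$ it has a block of $r$ records, placed at sender $s$ if $s\in T$ and at the hub otherwise. All remaining records are at the hub.

Give the hub the label $0$ and receiver $k$ the label $k$. The relays and senders hold a fraction at most $1/K+K^2/n+\theta/8$ of the records, and $K=O(\log n)$. So for large $N$, each label $k\in\{0,\dots,K\}$ holds a fraction at least $(1-\theta/2)w_k$.

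\medskip\noindent\textit{Step 3: Good graphs.}
Consider graphs in which each vertex $i$ has a label $\ell(i)$. The label is the hub, a receiver, a relay or one of the first $m$ senders of level $K$, and we name vertices after their labels. Such a graph is \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] It has at most $2a$ vertices, and each label $k\in\{0,\dots,K\}$ is carried by a fraction at least $(1-\theta)w_k$ of them.
\item[(G2)] Distinct vertices are adjacent if $\kappa_*$ equals $1$ on their labels, and non-adjacent if it equals $0$.
\item[(G3)] Two distinct receivers with labels $k,l$ have a common neighbour if $H_{kl}=1$. A sender $s$ and a receiver $k$ have a common neighbour if $k\in S_s$.
\end{enumerate}
Let $p$ be the maximum over $T$ of the probability that the true graph of $\X_T$ is not good. Condition (G2) always holds.

Condition (G1) holds if the total number of vertices and the $K+1$ label counts are all within a factor $1\pm\theta/4$ of their means. By Poisson tail bounds, this fails with probability at most $2(K+2)e^{-ca/K}$.

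For (G3), condition on the receivers and senders. The number of relays adjacent to both vertices of a required pair is Poisson. Its mean is at least $aK^{-3}\rho_K^2$ for two receivers, and at least $aK^{-3}\rho_Kh_K$ for a sender and a receiver. The expected numbers of such pairs are at most $a^2$ and $a^2mr/n$. By \eqref{eq:K},
\[
p\le2(K+2)e^{-ca/K}+a^2e^{-aK^{-13}}+\frac{mr}{n}\,a^2e^{-c\log^2a}.
\]
For large $N$ the first two terms are at most $e^{-a^{2/3}}$. This is $o(1/N)$, since $a\ge\log^2N$. Hence
\begin{equation}\label{eq:p}
p=o(mr/n).
\end{equation}

Let $T(G)$ be the set of sender labels present in $G$. In a good graph, the neighbours of a hub are hubs and senders, and the neighbours of a receiver are relays. Together with (G2) and (G3), this gives three facts.
\begin{enumerate}
\item[(D1)] Vertices with labels $k,l\in\{0,\dots,K\}$ are within distance $2$ if and only if $H_{kl}=1$.
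\item[(D2)] A sender $s$ and a receiver $k$ are within distance $2$ if and only if $k\in S_s$.
\item[(D3)] A hub and a receiver $k$ are within distance $3$ if and only if $k\in\bigcup_{s\in T(G)}S_s$.
\end{enumerate}

\medskip\noindent\textit{Step 4: Reading the senders from the distances.}
Let $\phi_s(G)$ be the fraction of vertices of $G$ labelled as sender $s$. We claim that all good $G,G'$ satisfy
\begin{align}
\sum_s|\phi_s(G)-\phi_s(G')|&\le64\,\GW_3(G,G'),\label{eq:three}\\
\sum_s\big|\one\{T(G)=\{s\}\}-\one\{T(G')=\{s\}\}\big|&\le2^{15}\,\GW_4(G,G').\label{eq:four}
\end{align}

Let $\ell,\ell'$ be the labellings. Let $(I,J)$ and $(I',J')$ be independent draws from a coupling of the uniform vertex distributions, and put
\[
\gamma=\Prob\big(D^3_G(I,I')\ne D^3_{G'}(J,J')\big).
\]
Distances are integers, so $\gamma$ is at most the cost of the coupling in $\GW_3$ or in $\GW_4$.

Suppose that $\gamma\le\theta$. By (G1) we can construct $U,V\sim w$ with $\Prob(U\ne\ell(I))\le\theta$ and $\Prob(V\ne\ell'(J))\le\theta$. Construct $U',V'$ independently in the same way. By (D1), $\Prob(H_{UU'}\ne H_{VV'})\le\gamma+4\theta\le5\theta$. By Lemma~\ref{lem:comb}(b), the event $\ell(I)=\ell'(J)=U$ then fails with probability at most $322\theta<1/32$. Thus
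\begin{equation}\label{eq:match}
\Prob\big(\ell(I)=\ell'(J)\in A\big)\ge\tfrac1{32}\qquad\text{for all }A\subset\{0,\dots,K\}\text{ with }w(A)\ge\tfrac1{16}.
\end{equation}
This applies to $A=\{0\}$, to $A=S_s$, and to $A=S_s\setminus S_{s'}$ for $s\ne s'$.

To prove \eqref{eq:three}, take an optimal coupling for $\GW_3$. By (G1) the left side is at most $2\theta$, so we may assume $\gamma\le\theta$. Let $i$ be a sender $s$ in $G$, and let $j$ be a vertex of $G'$ with a different label. Choose $A$ as follows.
\begin{itemize}
\item If $j$ is a receiver or relay, take $A=\{0\}$. Then $i$ is adjacent to every hub, while $j$ is adjacent to none.
\item If $j$ is a hub, take $A=S_s$ and use (D1) and (D2).
\item If $j$ is a sender $s'$, take $A=S_s\setminus S_{s'}$ and use (D2).
\end{itemize}
In each case $D_G^3(i,I')\ne D^3_{G'}(j,J')$ whenever $\ell(I')=\ell'(J')\in A$. The same holds with $G$ and $G'$ exchanged. By \eqref{eq:match}, the event that $\ell(I)\ne\ell'(J)$ and one of the two is a sender has probability at most $32\gamma$. The left side of \eqref{eq:three} is at most twice this probability.

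To prove \eqref{eq:four}, note that its left side is at most $2$. By symmetry, it suffices to show that $T(G)=\{s\}\ne T(G')$ implies $\GW_4(G,G')>\theta$. Suppose instead that some coupling has cost at most $\theta$. Then \eqref{eq:match} holds. If $T(G')$ is empty, take $A=S_s$. Otherwise pick $s'\in T(G')\setminus\{s\}$ and take $A=S_{s'}\setminus S_s$. By (D3), $D^4_G(I,I')\ne D^4_{G'}(J,J')$ whenever $\ell(I)=\ell'(J)=0$ and $\ell(I')=\ell'(J')\in A$. This event has probability at least $2^{-10}>\theta$, a contradiction.

\medskip\noindent\textit{Step 5: Derivation of the lower bound.}
On labelled graphs define
\begin{align*}
f_s(G)&=\min\{\phi_s(G),B\},& B&=\max\{1,t\}/a,&&\text{if }C=3,\\
f_s(G)&=\one\{T(G)=\{s\}\},& B&=1,&&\text{if }C=4.
\end{align*}
In both cases $\sum_sf_s\le1$. Let $G_T$ be the true graph of $\X_T$, and put $u_s(T)=\E f_s(G_T)$. This vanishes for $s\notin T$. For $s\in T$ it is at least $\sigma=B\min\{1,t\}/60$. If $C=3$, this is Lemma~\ref{lem:poi}. If $C=4$, it follows from
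\[
u_s(T)\ge(1-e^{-t})e^{-(m-1)t}\qquad\text{and}\qquad(m-1)t\le1 .
\]

Up to isomorphism there are finitely many good graphs, and by \eqref{eq:p} there is at least one. For an arbitrary graph $G'$, let $\Pi(G')$ be a good labelled graph closest to it in $\GW_C$, with ties broken by a fixed order. Put $F_s=f_s\circ\Pi$.

Couple $G_T$ and $G'=\MM(\X_T)$ in any way. If $G_T$ is good, then $\GW_C(G_T,\Pi(G'))\le2\,\GW_C(G_T,G')$, and Step 4 applies to $G_T$ and $\Pi(G')$. Taking expectations and then the infimum over couplings, we obtain
\[
\sum_s\big|\E F_s(\MM(\X_T))-u_s(T)\big|\le2^{16}\Delta/\alpha+2p .
\]
By Lemma~\ref{lem:test}, the right side is at least $m\sigma/15$. In both cases $\sigma\ge r/(60n)$, so $p=o(m\sigma)$ by \eqref{eq:p}. Hence $\Delta\ge c\,\alpha\,m\sigma$ for large $N$.

The definition of $m$ gives $m\sigma\ge c\min\{1,m_K/N\}$ for $C=3$, and $m\sigma\ge c\min\{1,am_K/N\}$ for $C=4$. If $a\le N^2$, then \eqref{eq:K} yields the second term of the theorem. If $a>N^2$, then $m_K\ge N$, and so $\Delta\ge c\alpha$.

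\medskip\noindent\textit{Step 6: The attribute term.}
Assume $\alpha<1$, and now let $m=\lfloor n/r\rfloor$. Choose $m$ disjoint open balls in $\Omega$ that avoid the origin, with centres $z_s$ and radius $h=cN^{-1/d}$. Let $\X_T$ have $r$ records at $z_s$ for each $s\in T$, and all other records at the origin.

Let $F_s(G)$ be the vertex average of $(1-\|x_i-z_s\|/h)_+$, truncated at $B=\max\{1,t\}/a$. The balls are disjoint, so
\[
\sum_s|F_s(G)-F_s(G')|\le\frac{2\,d_{FGW}(G,G')}{(1-\alpha)h}.
\]
Apply Lemmas~\ref{lem:test} and~\ref{lem:poi} with $u_s(T)=\E F_s(G_T)$. They give $2\Delta/((1-\alpha)h)\ge mr/(900n)\ge1/1800$, which is the first term of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Here constants depend on $d$, $L$ and $C$. Fix the data, and give both graphs the same size $M$. Conditionally on $M$, we construct a coupling with
\begin{equation}\label{eq:goal}
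\E\,d_{FGW}\le c\lambda\big[(1-\alpha)N^{-1/d}+M^\beta/N\big].
\end{equation}
The theorem then follows from $\E M^\beta\le ca^\beta$. The bound \eqref{eq:goal} is trivial if $M=0$ or $M>N$, so assume $1\le M\le N$. Put
\[
\omega=\lambda q^{d-1}/N\le c\lambda M^{d-1}/N .
\]

\medskip\noindent\textit{Step 1: Coupling of the vertices.}
Given $\nu$, draw independent pairs $(\bar X_i,Y_i)$ from an optimal coupling of the rounded empirical measure and $\nu$. Proposition~\ref{prop:pmm} gives $\E\|\bar X_i-Y_i\|\le c\omega$. Draw $X_i\sim\mu_{\bar X_i}$. If $\bar X_i=Y_i$, put $X_i^\circ=X_i$. Otherwise call $i$ \emph{misplaced}, and draw $X^\circ_i\sim\mu_{Y_i}$ afresh. The $U_{ij}$ are independent of all these variables.

The graph with attributes $X_i$ and edges $e_{ij}(X)$ has the law of the true graph, and $(Y,X^\circ)$ has the law prescribed by Algorithm~\ref{alg}. Distinct centres are at least $1/q$ apart, so
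\begin{equation}\label{eq:mis}
\Prob(i\text{ misplaced})\le cq\omega,\qquad\E\|X_i-X_i^\circ\|\le2\,\E\|\bar X_i-Y_i\|\le c\omega .
\end{equation}

\medskip\noindent\textit{Step 2: Wrong edges.}
By \eqref{eq:mis} and the Lipschitz property, $\Prob(e_{ij}(X)\ne e_{ij}(X^\circ))\le c\omega$. Since $|\kappa(X_i^\circ,X_j^\circ)-\kappa(Y_i,Y_j)|\le L/q$, we have $\Sigma_{ij}=e_{ij}(X^\circ)$ unless $ij\in\Gamma$ and one of $i,j$ is blank.

Given the vertex variables of Step 1, pairs belong to $\Gamma$ independently, each with probability at most $2L/q\le1/(2M)$. So $\Prob(ij\in\Gamma,\ i\text{ misplaced})\le c\omega$. Also, the conditional mean of $\one\{ij\in\Gamma\}2^{g_i}$ is at most
\[
\frac{2L}q\cdot2\Big(1+\frac1{2M}\Big)^M\le\frac{7L}q .
\]
Given $\nu$, the event $\bar X_i=Y_i=y$ has probability at most $n_y/n$. Conditionally on it, $M_i$ has mean at most $1+M\nu(\{y\})$, and $i$ is blank with probability at most $b_i/n_y$. Therefore
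\[
\Prob(ij\in\Gamma,\ i\text{ blank and not misplaced})
\le\frac{7L}q\cdot\frac6\epsilon\ \E\sum_{y:\,n_y>0}\frac{n_y}n\cdot\frac{1+M\nu(\{y\})}{n_y}
\le\frac{42L(q^d+M)}{qN}\le c\omega .
\]
We conclude that
\begin{equation}\label{eq:edges}
\Prob(\Sigma_{ij}\ne e_{ij}(X^\circ))\le c\omega,\qquad\Prob(\Sigma_{ij}\ne e_{ij}(X))\le c\omega .
\end{equation}

\medskip\noindent\textit{Step 3: Coupling of the attributes.}
Given $Y$ and $(\hat\mu_y)$, couple each $X_i^\circ$ optimally with a point $\hat X_i\sim\hat\mu_{Y_i}$. Do this independently over $i$ and independently of $U$. Put $\zeta=\E\|X_i^\circ-\hat X_i\|$. A misplaced vertex contributes at most $1/q$. For the others we apply Proposition~\ref{prop:pmm} in each cell. With \eqref{eq:mis}, this gives
\[
\zeta\le c\omega+\sum_{y:\,n_y>0}\frac{n_y}n\Big(\frac1{q'}+\frac{c\lambda(q'/q)^{d-1}}{q\,\epsilon n_y}\Big)
\le c\omega+\frac1{q'}+\frac{c\lambda(q')^{d-1}}{N}\le c\big(\omega+\lambda N^{-1/d}\big).
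\]

Now condition on $\nu,(\hat\mu_y),Y$ and $U$. For a component $A$ of $\Gamma$, let $\Sigma_A$ and $e_A(\hat X)$ denote the patterns on the edges of $\Gamma$ in $A$. Let $p_A$ be the conditional probability that they differ. Let $R$ be the Markov kernel by which the algorithm draws $Z_A$ from a pattern.

The pair $(e_A(\hat X),\hat X_A)$ has law $\mathrm{Law}(e_A(\hat X))\otimes R$. This law is within total variation distance $p_A$ of both $\mathrm{Law}(\Sigma_A,\hat X_A)$ and $\mathrm{Law}(\Sigma_A)\otimes R$, where total variation is normalized to be at most one. A maximal coupling given $\Sigma_A$ thus produces $Z_A\sim R(\Sigma_A,\cdot)$ such that $Z_A\ne\hat X_A$ with probability at most $2p_A$. The pairs $(\Sigma_A,\hat X_A)$ are conditionally independent across components. Doing this independently for each $A$ therefore reproduces the law of the algorithm.

Let $A_{ij}$ be the component containing $ij\in\Gamma$. A union bound for $p_A$ gives
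\[
\sum_i\Prob(Z_i\ne\hat X_i)\le2\,\E\sum_{ij\in\Gamma}|A_{ij}|\Big(\one\{\Sigma_{ij}\ne e_{ij}(X^\circ)\}+\one\{e_{ij}(X^\circ)\ne e_{ij}(\hat X)\}\Big).
\]
For the first indicator we use $|A_{ij}|\le M$ and \eqref{eq:edges}.

For the second, condition on $Y,X^\circ$ and $\hat X$. The indicator then depends only on $U_{ij}$, and its mean is at most $L(\|X_i^\circ-\hat X_i\|+\|X_j^\circ-\hat X_j\|)$. The size $|A_{ij}|$ is at most the sum of the sizes of the components of $i$ and $j$ in $\Gamma$ with $ij$ removed. These sizes are independent of $U_{ij}$. Counting paths shows that each has mean at most $\sum_{k\ge0}(2LM/q)^k\le2$.

Hence $\sum_i\Prob(Z_i\ne\hat X_i)\le cM^2(M\omega+\zeta)$. The points $Z_i$ and $\hat X_i$ lie in the same cell, which has diameter $1/q\le1/M$. Using \eqref{eq:mis} once more,
\begin{equation}\label{eq:attr}
\frac1M\sum_i\E\|X_i-Z_i\|\le c(M\omega+\zeta)\le c\lambda\big(N^{-1/d}+M^d/N\big).
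\end{equation}

\medskip\noindent\textit{Step 4: Derivation of the upper bound.}
Match vertex $i$ with vertex $i$. A path of length at most two that uses the edge $ij$ has an endpoint in $\{i,j\}$. Changing that edge therefore changes at most $4M$ entries of $D^3$, each by at most $2$. So if the graphs differ in $k$ edges, the structural cost is at most
\begin{equation}\label{eq:cost}
8k/M\quad\text{if }C=3,\qquad Ck\quad\text{for every }C .
\end{equation}
By \eqref{eq:edges}, $\E k\le c\lambda M^{d+1}/N$. Together with \eqref{eq:attr}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

For the upper bounds, round the records to a grid with $q\asymp N^{1/d}$ and apply PMM with parameter $\epsilon/2$. Then $\E W_1(\mu_\X,\hat\nu)\le c\lambda N^{-1/d}$. Use the same size for both graphs, couple the attributes optimally, and use common variables $U_{ij}$. The expected number of wrong edges is at most $c\lambda M^2N^{-1/d}$, and \eqref{eq:cost} gives the claim. We turn to the lower bound.

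\medskip\noindent\textit{Step 1: The data and the connection function.}
Let $m=\lfloor n/(2r)\rfloor$. Among the points with first coordinate at most $1/3$, choose disjoint open balls $B_{sj}$ of radius $h=cN^{-1/d}$, for $s\in[m]$ and $j\in[100]$. For each $s$, pick $j_s$ uniformly and independently, and put $r$ records at the centre of $B_{sj_s}$. Put the other records at $z=(1,\dots,1)$.

Group privacy gives $\E[\hat\nu(B_{sj})\mid j_s=j]\le e\,\E\hat\nu(B_{sj})$. Summing over $s$ and $j$ shows that the union $O$ of the chosen balls satisfies $\E\hat\nu(O)\le e/100$. Fix a choice of the $j_s$ for which this holds. By Markov's inequality, $\hat\nu(O)\le0.1$ with probability at least $0.7$.

Let $A$ be the set of chosen centres. Call a point \emph{left} if its first coordinate is at most $0.4$, and \emph{right} if it is at least $0.6$. Put $\kappa=1$ for two points on the same side. For $x$ left and $y$ right, put $\kappa(x,y)=\kappa(y,x)=\min\{h,\mathrm{dist}(x,A)\}$. This function is $5$-Lipschitz, and we extend it to $\Omega^2$ as before.

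The true graph consists of two disjoint cliques, one on $A$ and one at $z$. Call it \emph{balanced} if each clique holds a fraction at least $0.49$ of the vertices. It is balanced except with probability $O(e^{-ca})=o(1/N)$.

\medskip\noindent\textit{Step 2: Two cases.}
Let $\mathcal E$ be the event that $\hat\nu$ gives mass at least $0.45$ to each side.

Suppose that $\Prob(\mathcal E)\le1/2$. With probability at least $1/2-o(1)$, one side then holds a fraction less than $0.47$ of the synthetic vertices. Any transport from a balanced true graph must move mass $0.02$ over a distance of at least $1/15$. So the error is at least $c(1-\alpha)$.

Suppose instead that $\Prob(\mathcal E)>1/2$. With probability at least $0.2$, both $\mathcal E$ and $\hat\nu(O)\le0.1$ hold. Given such a $\hat\nu$, the following hold with probability $1-o(1)$:
\begin{itemize}
\item at least $a/4$ synthetic vertices are right;
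\item at least $a/4$ are left and outside $O$;
\item the two sides together hold a fraction at least $0.85$ of the vertices.
\end{itemize}
An edge between the two sides then appears with probability at least $1-e^{-ha^2/16}$. Both sides are cliques, so such an edge puts a fraction at least $0.85^2>0.72$ of all ordered pairs within distance $3$. In a balanced true graph this fraction is below $0.51$. Two such graphs have $\GW_C\ge0.2$. Under any coupling, the expected FGW distance is therefore at least
\[
0.2\,\alpha\big(c\min\{1,ha^2\}-o(1/N)\big).
\]
Since $ha^2\ge c/N$, this proves the theorem. \qed

\end{document}
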